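# Which Dynamics Can a Cellular Sheaf Track with Bounded Effort?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheaf-based multi-target tracking admits nonlinear drifts under a bounded difference assumption: harmonic extension must intertwine the target and agent drifts up to a uniformly bounded error. This work determines which drifts have that property, for every sheaf on which harmonic extension is unique. For fully actuated agents, the assumption is equivalent to arbitrarily accurate tracking with bounded effort from all target configurations. It holds exactly when the drifts are a bounded perturbation of continuous drifts that are intertwined without error. A companion estimate holds on every ball of target configurations, with constants that depend only on the sheaf.

The exactly intertwined drifts are then classified. Each target admits only affine drifts, or only polynomial drifts, or drifts containing an arbitrary function. In the polynomial case, with $N$ agents and a target of dimension $n$, the degree is at most $\min\{n-3,N-2\}$, and this bound is sharp.

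## I. Introduction

A team of agents can follow moving targets cheaply only when its own dynamics do most of the work. Output regulation expresses this through the regulator equations (e.g., [1]), and synchronization theory through an internal model shared by the agents (e.g., [2]). With several targets, as in containment control (e.g., [3]), each agent must follow a mixture of target motions. A mixture of trajectories of nonlinear systems need not obey any differential equation on the agent's state space.

Cellular sheaves allow such mixtures to involve state spaces of different dimensions (e.g., [4]). Hanks, Nino, Bou Barcelo, Copeland, Dixon, and Fairbanks [5] prescribe the agent states as the harmonic extension $T\mathbf p$ of the target states. Their analysis assumes that

$$
Tf_p(\mathbf p,t)-f_q(T\mathbf p,t)\quad\text{is uniformly bounded,}\tag{1}
$$

where $f_p$ and $f_q$ collect the target and agent drifts [5, Assumption 7]. A later treatment of switching topologies instead considers one target with bounded state and velocity [6]. These works leave open which drifts satisfy (1), and whether the tolerance in (1) admits anything essentially different from exact intertwining.

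The second question concerns the stability of a functional equation. For the constant sheaf it reduces to Hyers' theorem [7]. That theorem has higher-order and local versions (e.g., [8], [9]), in which the exact solutions are polynomials. Heterogeneity produces systems of equations with singular matrices both inside and outside the unknown functions, and their solution spaces can be infinite-dimensional.

Several results address parts of this setting. Bounded solutions of a single mixed-difference equation are decomposed in [10], and a single relation among invariant functions on a compact group is analyzed in [11]. General systems are treated in [12], qualitatively and under a priori continuity and boundedness constraints. In geometric group theory, sufficiently rich families of coarsely preserved foliations force a map to be nearly affine (e.g., [13], [14]). The estimates below hold for arbitrary finite families of subspaces, are linear in the error, and need no modulus of continuity.

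### Contributions

For any sheaf with unique harmonic extension, this work provides:

- A classification of the continuous, exactly intertwined drifts, with a sharp degree bound (Theorem 1 and Example 2).
- A proof that (1) admits only bounded perturbations of these drifts, and an estimate of the tracking effort of fully actuated agents on balls of every radius (Theorem 2).
- A graph condition under which (1) forces every agent drift to be affine up to a bounded term, for coordinate projections and for generic restriction maps (Corollary 1).

## II. Preliminaries

Let $G=(V,E)$ be a finite graph with $V=V_q\sqcup V_p$, where $V_q$ contains $N$ agents and $V_p$ contains $M$ targets. A *cellular sheaf* $\mathcal F$ consists of a stalk $\mathbb R^{n_v}$ at each vertex, a stalk $\mathbb R^{m_e}$ at each edge, and a linear restriction map $\mathcal F_{v\trianglelefteq e}:\mathbb R^{n_v}\to\mathbb R^{m_e}$ for each incidence. Its Laplacian is the symmetric matrix of the quadratic form

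$$
\sum_{e=vw}\|\mathcal F_{v\trianglelefteq e}x_v-\mathcal F_{w\trianglelefteq e}x_w\|^2 .
$$

Denote its agent–agent block by $\mathcal H$ and its agent–target block by $-B$. The following assumption is in force throughout.

**Assumption 1.** The matrix $\mathcal H$ is positive definite. Equivalently, the degree-0 cohomology relative to the targets vanishes [5].

Let $\mathcal X\triangleq\bigoplus_{k\in V_p}\mathbb R^{n_k}$. The *harmonic extension* of $\mathbf p\in\mathcal X$ to the agents is $T\mathbf p$, where $T\triangleq\mathcal H^{-1}B$. For an agent $i$, let $T_i$ be the $i$th block row of $T$, with blocks $T_{ik}$. For a target $k$, set $T_k\mathbf p\triangleq p_k$.

Write $\Delta_su(x)\triangleq u(x+s)-u(x)$. Given a subspace $S$, a function $u$ is *$S$-invariant* if $\Delta_su=0$ for all $s\in S$. The symbol $\mathbb B_r$ denotes an open ball of radius $r$, and balls appearing together are concentric.

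The following theorem of Ehrenpreis, Malgrange, and Palamodov is used once [15, Section 7.6]. If $P$ is a matrix of constant-coefficient differential operators, then $PC^\infty(\mathbb R^n)^a$ consists of the smooth $w$ such that $Qw=0$ for every constant-coefficient row $Q$ with $QP=0$. In particular, this range is closed. The open mapping theorem for Fréchet spaces then gives constants $C,\ell,r_0$ such that every smooth $H$ satisfies

$$
\inf_{H'\in C^\infty,\ PH'=0}\ \sup_{\mathbb B_1}\|H-H'\|\le C\|PH\|_{C^\ell(\mathbb B_{r_0})}.\tag{2}
$$

## III. Problem Formulation

### A. System Dynamics

As in [5], the agents and targets obey

$$
\dot q_i=f_i(q_i,t)+g_i(q_i,t)u_i+\omega_i(t),\qquad \dot p_k=f_k(p_k,t)+\omega_k(t).
$$

Each $f_v$ is $C^1$, each $g_i$ is continuous with full row rank, and each $\omega_v$ is continuous and bounded. The subscripts $q$ and $p$ denote stacking over agents and targets, and $\mathbf{gu}$ stacks the $g_iu_i$.

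**Definition 1.** A *drift family* is a collection $f$ of continuous maps $f_v:\mathbb R^{n_v}\to\mathbb R^{n_v}$, $v\in V$. Its *defect* is

$$
\mathcal Df(\mathbf p)\triangleq Tf_p(\mathbf p)-f_q(T\mathbf p),
$$

and $f$ is *compatible* if $\mathcal Df=0$. For $\Omega\subseteq\mathcal X$, set

$$
\|f\|_\Omega\triangleq\max_{v\in V}\sup_{\mathbf p\in\Omega}\|f_v(T_v\mathbf p)\|,\qquad
\operatorname{dist}_\Omega(f)\triangleq\inf_{h\text{ compatible}}\|f-h\|_\Omega .
$$

An agent's drift is thus measured only at states that the agent can be asked to occupy. Time-varying drifts give one family for each $t$. Define

$$
\epsilon(\Omega)\triangleq\sup_t\sup_{\mathbf p\in\Omega}\|\mathcal Df(\mathbf p,t)\|,\qquad
w\triangleq T\omega_p-\omega_q,\qquad \bar\omega\triangleq\sup_t\|w(t)\|.
$$

Condition (1) states that $\epsilon(\mathcal X)<\infty$.

### B. Control Objective

The tracking error $\mathbf e\triangleq T\mathbf p-\mathbf q$ satisfies

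$$
\dot{\mathbf e}=\mathcal Df(\mathbf p,t)+\big[f_q(T\mathbf p,t)-f_q(\mathbf q,t)\big]+w-\mathbf{gu}.\tag{3}
$$

**Definition 2.** For open $\Omega\subseteq\mathcal X$, the *tracking effort* $U(\Omega)$ is the infimum of the numbers $U$ with the following property. For every target trajectory $\mathbf p:[t_1,t_2]\to\Omega$ and every $\delta>0$, some input with $\|\mathbf{gu}\|\le U$ keeps $\|\mathbf e\|\le\delta$ when $\mathbf e(t_1)=0$.

The input may be centralized and may use full knowledge of the model.

**Lemma 1.** $\epsilon(\Omega)-\bar\omega\le U(\Omega)\le\epsilon(\Omega)+\bar\omega$.

*Proof.* The choice $\mathbf{gu}=\mathcal Df+w$ keeps $\mathbf e=0$. Conversely, let $U$ have the property in Definition 2. Integrating (3) and letting $\delta\to0$ yields $\|\int_{t_1}^{t_2}(\mathcal Df+w)\,dt\|\le U(t_2-t_1)$. Divide by $t_2-t_1$ and let $t_2\downarrow t_1$. The claim follows because $t_1$ and $\mathbf p(t_1)\in\Omega$ are arbitrary. ∎

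**Remark 1.** The decentralized law of [5], for which $\mathbf{gu}=k_1\mathcal H\mathbf e$, needs comparable effort. Near a fixed compact trajectory, the bracket in (3) has norm at most $\Lambda\|\mathbf e\|$ for some $\Lambda$. For large $k_1$, differentiating $\|\mathbf e\|^2$ therefore gives $\|\mathbf e\|\le2(\epsilon(\Omega)+\bar\omega)/(k_1\lambda_{\min}(\mathcal H))$. The effort is then at most $2(\epsilon(\Omega)+\bar\omega)$ times the condition number of $\mathcal H$.

**Problem 1.** Given $\mathcal F$, characterize the drifts for which $U(\mathcal X)<\infty$, and estimate $U(\mathbb B_r)$ for all others.

## IV. Compatible Dynamics

**Lemma 2.** A continuous map $F:\mathcal X\to\mathcal X$ equals $h_p$ for a compatible family $h$ if and only if $T_vF$ is $\ker T_v$-invariant for every $v\in V$.

*Proof.* Compatibility gives $T_vh_p=h_v\circ T_v$ for all $v$, which proves necessity. Conversely, define $h_v(x)\triangleq T_vF(T_v^+x)$, where $T_v^+$ is the pseudoinverse. Then $h_v\circ T_v=T_vF$. These identities give $h_p=F$ at the targets and $\mathcal Dh=0$ at the agents. ∎

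The classification is governed by the displacements of one target that the other targets can hide from an agent:

$$
S_{ik}\triangleq T_k(\ker T_i)=\Big\{s\in\mathbb R^{n_k}:T_{ik}s\in\sum_{l\ne k}\operatorname{im}T_{il}\Big\}.
$$

**Definition 3.** A continuous map $\phi:\mathbb R^{n_k}\to\mathbb R^{n_k}$ is *free* for target $k$ if $T_{ik}\phi$ is $S_{ik}$-invariant for every agent $i$.

The free linear maps form the space

$$
\mathcal E_k\triangleq\{Z: T_{ik}ZS_{ik}=0\text{ for all }i\in V_q\}.
$$

Since $\ker T_{ik}\subseteq S_{ik}$, this space is closed under multiplication. A smooth map is free exactly when its Jacobian lies in $\mathcal E_k$ everywhere. Mollification preserves freeness, as does differentiation of a smooth free map.

**Theorem 1.** *Continuous target drifts $(h_k)$ extend to a compatible family if and only if*

$$
h_k(x)=A_kx+\phi_k(x),\tag{4}
$$

*where $A\triangleq\operatorname{blkdiag}(A_k)$ preserves every $\ker T_i$ and each $\phi_k$ is free. The agent drifts are then determined on $\operatorname{im}T_i$ by $h_i\circ T_i=T_ih_p$. Moreover, each target $k$ is of exactly one of the following types.*

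1. *Rigid: no nonzero homogeneous quadratic map is free. Then every free map is affine.*
2. *Polynomial: some nonzero homogeneous quadratic map is free, but $\mathcal E_k$ contains no matrix of rank one. Then every free map is a polynomial of degree at most $\min\{n_k-3,N-2\}$.*
3. *Flexible: $\mathcal E_k$ contains a rank-one matrix $a\xi^\top$. Then $x\mapsto a\,\psi(\xi^\top x)$ is free for every continuous $\psi:\mathbb R\to\mathbb R$.*

*Proof.* **The decomposition.** Drifts of the form (4) satisfy the condition of Lemma 2. Conversely, let $h$ be compatible. Convolve $h_p$ with a product mollifier and let $A$ be the Jacobian of the result at $0$. Then $A$ is block diagonal, and it preserves each $\ker T_i$ by Lemma 2.

Given $s\in S_{ik}$, choose $\sigma\in\ker T_i$ with $\sigma_k=s$. Then

$$
\sum_lT_{il}\Delta_{\sigma_l}h_l(p_l)=0\quad\text{for all }\mathbf p .
$$

Varying only $p_k$ shows that $T_{ik}\Delta_sh_k$ is a constant $\lambda(s)$. The map $\lambda$ is additive and continuous, hence linear. It is unchanged by mollification, so $\lambda(s)=T_{ik}A_ks$. Thus $h_k-A_k$ is free.

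**Types 1 and 3.** If $\phi$ is smooth and free, then so is $y\mapsto D^2\phi(x)[y,y]$ for each $x$. In type 1, every mollification of a free map is therefore affine, and so is the map itself.

In type 3, each agent satisfies $T_{ik}a=0$ or $\xi\perp S_{ik}$, which proves the claim. The choice $\psi(y)=y^2$ shows that types 1 and 3 are disjoint.

**Type 2.** Write $n=n_k$, and allow free maps to take values in $\mathbb C^n$. First observe that

$$
\sum_{i:\,T_{ik}a\ne0}S_{ik}=\mathbb R^n\quad\text{for every nonzero }a\in\mathbb C^n.\tag{5}
$$

Otherwise, take a real $\xi\ne0$ orthogonal to this sum and a nonzero real or imaginary part $a'$ of $a$. Then $a'\xi^\top\in\mathcal E_k$, a contradiction. By (5), the complexification $\mathcal E_k^{\mathbb C}$ also contains no matrix of rank one.

Let $W(\phi)$ be the complex span of the values of $\phi$. Suppose that $\phi^0=\phi$ is smooth and free, with $D^d\phi\not\equiv0$ for some $d\ge1$. For $j=1,\dots,d$, equation (5) provides an agent $i_j$ and a vector $s_j\in S_{i_jk}$ such that

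$$
T_{i_jk}\phi^{j-1}\not\equiv0,\qquad \phi^j\triangleq\partial_{s_j}\phi^{j-1},\qquad D^{d-j}\phi^j\not\equiv0 .
$$

Freeness gives $T_{i_jk}\phi^j=0$. Hence $W(\phi^0)\supsetneq\dots\supsetneq W(\phi^d)\ne0$, and

$$
d\le\dim W(\phi)-1.\tag{6}
$$

The agents $i_1,\dots,i_d$ are distinct, and all of them annihilate $\phi^d$. An agent with $S_{ik}=\mathbb R^n$ also annihilates $\phi^d$, because $T_{ik}\phi$ is then constant. By (5), at least two agents do not annihilate $\phi^d$, so $d\le N-2$. After mollification, these bounds show that every free map is a polynomial.

It remains to prove $d\le n-3$ whenever a degree $d\ge2$ occurs. Homogeneous parts of free polynomials are free. Among nonzero complex free maps that are homogeneous of degree $d$, choose $\phi$ minimizing $r\triangleq\dim W(\phi)$. By (6), $r\ge3$, and it suffices to exclude $r\ge n-1$.

Suppose $r\ge n-1$, and let $0\ne Z\in\mathcal E_k^{\mathbb C}$. The map $Z\phi$ is free because $\mathcal E_k^{\mathbb C}$ is closed under multiplication, and it is nonzero because $\operatorname{rank}Z\ge2$. By minimality, $Z$ is injective on $W(\phi)$. In particular, $\operatorname{rank}Z\ge3$.

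The noninjective complex $n\times r$ matrices form a projective variety of codimension $n-r+1\le2$. Every three-dimensional space of such matrices therefore has a nonzero noninjective element. Hence $\dim\mathcal E_k^{\mathbb C}\le2$.

Differentiate $\phi$ to obtain a nonzero free homogeneous quadratic map $\chi$. The linear map $y\mapsto D\chi(y)$ from $\mathbb C^n$ to $\mathcal E_k^{\mathbb C}$ has a kernel of codimension at most two. For $z$ in this kernel, symmetry gives $D\chi(y)z=D\chi(z)y=0$. Every $D\chi(y)$ thus has rank at most two and must vanish, a contradiction. ∎

**Remark 2.** The connection between complex rank-one elements and finite-dimensional solution spaces is classical (e.g., [16]). In Theorem 1 a real test suffices and the degree bound is sharp. Rigidity is decided by one linear system in the coefficients of a quadratic map. Targets of dimension at most four are always rigid or flexible.

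## V. Stability Analysis

Lemma 2 motivates a more general setting. Fix Euclidean spaces $X,Y$, subspaces $S_1,\dots,S_m\subseteq X$, and linear maps $\pi_1,\dots,\pi_m$ defined on $Y$. Call $F:X\to Y$ *exact* if $\pi_jF$ is $S_j$-invariant for every $j$. Constants in this section depend only on these fixed data.

### A. Bounded Regions

Define

$$
\operatorname{osc}_r(F)\triangleq\max_j\ \sup\{\|\pi_jF(x)-\pi_jF(x')\|:x,x'\in\mathbb B_r,\ x-x'\in S_j\}.
$$

**Lemma 3.** There are $C,\rho\ge1$ such that every continuous $F$ and every ball $\mathbb B_r$ satisfy

$$
\inf_{F'\text{ continuous and exact}}\ \sup_{\mathbb B_r}\|F-F'\|\le C\operatorname{osc}_{\rho r}(F).
$$

*Proof.* Translations and dilations preserve exactness, so it suffices to treat the unit ball about $0$. The proof is by induction on $\dim Y$, the case $Y=0$ being trivial. Discard all indices with $\pi_j=0$ or $S_j=0$. If none remain, $F$ is exact.

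Let $K_j$ be convolution with a smooth probability density on the unit ball of $S_j$. Write $F=F_0+\sum_{j=1}^mF_j$, where

$$
F_j\triangleq(I-K_j)K_{j-1}\cdots K_1F,\qquad F_0\triangleq K_m\cdots K_1F.
$$

Each term is approximated separately.

For $j\ge1$ and any $r$,

$$
\operatorname{osc}_r(F_j)\le2\operatorname{osc}_{r+m}(F),\qquad \sup_{\mathbb B_r}\|\pi_jF_j\|\le\operatorname{osc}_{r+m}(F).
$$

Let $\hat F_j$ be the orthogonal projection of $F_j$ onto $\ker\pi_j$. Both $\sup_{\mathbb B_r}\|F_j-\hat F_j\|$ and $\operatorname{osc}_r(\hat F_j)$ are at most $C\operatorname{osc}_{r+m}(F)$. Since $\ker\pi_j\ne Y$, the induction hypothesis applies to $\hat F_j$.

For the remaining term, set $S\triangleq\sum_jS_j$. Then $F_0=\kappa*F$, where $\kappa$ is a density on $S$ supported in $\|z\|\le m$. This density is smooth, being the pushforward of a smooth compactly supported density under the linear surjection $\bigoplus_jS_j\to S$.

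Let $s\in S_j$ be a unit vector and set $z'\triangleq z-(s^\top z)s$. For any derivative $\partial^\alpha$ along $S$,

$$
\partial^\alpha\partial_s\pi_jF_0(x)=\int_S(\partial^\alpha\partial_s\kappa)(z)\,\big[\pi_jF(x-z)-\pi_jF(x-z')\big]\,dz .
$$

The subtracted term contributes nothing, since $\partial^\alpha\partial_s\kappa$ integrates to zero on every line parallel to $s$. On $\mathbb B_r$, this derivative is therefore bounded by $C_\alpha\operatorname{osc}_{r+m}(F)$.

Apply (2) on $S$ to $P=(\partial_s\pi_j)$, where $s$ ranges over an orthonormal basis of each $S_j$. Fix $\eta>0$. For each $y\in S^\perp$ with $\|y\|\le1$, there is a smooth exact $H_y:S\to Y$ such that

$$
\max_{z\in S,\ \|z\|\le1}\|F_0(z+y)-H_y(z)\|<C\operatorname{osc}_{r_0+1+m}(F)+\eta .
$$

By continuity, the same $H_y$ works on a neighborhood of $y$. Choose finitely many such neighborhoods, about points $y_a$, that cover the closed unit ball of $S^\perp$. Let $(\chi_a)$ be a subordinate partition of unity on that ball. The map

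$$
z+y\mapsto\sum_a\chi_a(y)H_{y_a}(z)
$$

is continuous, and it is exact because every $S_j$ lies in $S$. It approximates $F_0$ on $\mathbb B_1$ with the same bound. Letting $\eta\to0$ completes the induction. ∎

### B. Unbounded Regions

The approximants in Lemma 3 need not converge as $r\to\infty$. A global correction is instead constructed as an absolutely convergent series of linear substitutions, in the spirit of Hyers' formula [7]. Its starting point is the link between mixed differences and sums of invariant functions (e.g., [10]).

Let $\mathcal B(S)$ denote the space of all bounded $S$-invariant real functions on $X$.

**Lemma 4.** For any subspaces $S_0,S_1,\dots,S_m\subseteq X$ with $m\ge0$, there is an operator on bounded functions of the form

$$
Ru(x)=\sum_{n}c_n\,(\Delta_{L_{n1}x}\cdots\Delta_{L_{nm}x}u)(L_{n0}x),\qquad\sum_n|c_n|<\infty,\tag{7}
$$

with the following properties. Every $L_{nj}\in\operatorname{End}X$ vanishes on $S_0$, the image of $L_{nj}$ lies in $S_j$ for $j\ge1$, and

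$$
u-Ru\in\sum_{j=1}^m\mathcal B(S_0+S_j)\quad\text{for all }u\in\mathcal B(S_0).\tag{8}
$$

*Proof.* Use induction on $m$, for all $X$ and $S_0$ at once. For $m=0$, compose $u$ with the orthogonal projection onto $S_0^\perp$.

For fixed $m\ge1$, it suffices to treat $S_0=0$. Indeed, that case can be applied on $X/S_0$, and the resulting linear maps can be lifted using right inverses of $X\to X/S_0$ and $S_j\to(S_j+S_0)/S_0$.

Let $R'$ and $R''$ be the operators supplied by induction for $(0,S_1,\dots,S_{m-1})$ and $(S_m,S_1,\dots,S_{m-1})$. Set $R\triangleq R'(I-R'')$. Then

$$
u-Ru=R''u+(I-R')(u-R''u),
$$

which proves (8). It remains to put $R$ in the form (7).

Both $R'$ and $R''$ annihilate $\mathcal B(S_j)$ for $j<m$, and $I-R''$ maps $\mathcal B(S_m)$ into the sum of these spaces. Hence $R$ annihilates every $\mathcal B(S_j)$, $1\le j\le m$. Expanding the product gives

$$
Ru(x)=\sum_L\mu(L)\,u(Lx),\qquad\mu\in\ell^1(\operatorname{End}X).
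$$

Regard $\operatorname{End}X$ as a discrete additive group, with subgroups $\Gamma_j\triangleq\operatorname{Hom}(X,S_j)$. Call an element of $\ell^1$ *balanced* if it sums to zero on each coset of each $\Gamma_j$.

The element $\mu$ is balanced. Its support is countable, and $X$ is not a countable union of proper subspaces. For each $j$, there is therefore an $x$ such that $(L-L')x\notin S_j$ whenever $L,L'\in\operatorname{supp}\mu$ and $L-L'\notin\Gamma_j$. Take $u$ to be the indicator of $Lx+S_j$ with $L\in\operatorname{supp}\mu$. Then $0=Ru(x)$ is the sum of $\mu$ over $L+\Gamma_j$.

A balanced $\mu$ is an $\ell^1$ limit of finite combinations of the elements $\delta_{L+H}-\delta_L$ with $H\in\Gamma_j$. Convolving such an element with the uniform distribution on $\{0,H,\dots,(n-1)H\}$ reduces its norm to at most $2/n$. A convolution of finitely many of these distributions thus gives a finitely supported probability measure $\nu_j$ on $\Gamma_j$ with

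$$
\|\nu_j*\mu\|_1\le2^{-m-1}\|\mu\|_1 .
$$

Set $\mu'\triangleq\mu*(\delta_0-\nu_1)*\dots*(\delta_0-\nu_m)$. Expanding the convolution gives $\|\mu-\mu'\|_1\le\frac12\|\mu\|_1$. Moreover, $\mu'$ is a combination of the elements

$$
\delta_{L_0}*(\delta_{L_1}-\delta_0)*\dots*(\delta_{L_m}-\delta_0),\qquad L_j\in\Gamma_j\ \ (j\ge1),
$$

with coefficients whose absolute values sum to at most $\|\mu\|_1$. The remainder $\mu-\mu'$ is again balanced. Iterating expresses $\mu$ as such a combination with absolute sum at most $2\|\mu\|_1$, which is (7). ∎

**Lemma 5.** There are matrices $C_n$ with $\sum_n\|C_n\|<\infty$, and maps $L_n\in\operatorname{End}X$, with the following property. If $F:X\to Y$ is any map, $\beta=(\beta_j)_{j=1}^m$ is bounded, and each $\pi_jF-\beta_j$ is $S_j$-invariant, then

$$
x\mapsto F(x)-\sum_nC_n\beta(L_nx)\tag{9}
$$

is exact.

*Proof.* List the subsets $J_1,\dots,J_{2^m}$ of $\{1,\dots,m\}$ in order of nondecreasing cardinality, and set $S_J\triangleq\sum_{j\in J}S_j$. Let $R_J$ be the operator of Lemma 4 for $S_0=S_J$ and the subspaces $(S_j)_{j\notin J}$, acting componentwise.

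By (7), $R_Ju$ is always $S_J$-invariant. Also by (7), $R_J$ annihilates any bounded sum of $S_j$-invariant functions with $j\notin J$, even if the summands are unbounded.

The pair $(F,\beta)$ is modified in $2^m$ steps, so that before step $a$:

- (i) each $\pi_jF-\beta_j$ is $S_j$-invariant;
- (ii) each scalar component of $\beta$ lies in $\sum_{a'\ge a}\mathcal B(S_{J_{a'}})$.

Both hold initially, since $S_\emptyset=0$. At step $a$, put $J=J_a$, $\hat\pi=(\pi_j)_{j\notin J}$, and $\hat\beta=(\beta_j)_{j\notin J}$. For $\lambda\perp\operatorname{im}\hat\pi$,

$$
\lambda^\top\hat\beta=-\sum_{j\notin J}\lambda_j^\top(\pi_jF-\beta_j),
$$

so $\lambda^\top R_J\hat\beta=0$. Consequently $b\triangleq\hat\pi^+R_J\hat\beta$ satisfies $\hat\pi b=R_J\hat\beta$ and is $S_J$-invariant. When $J$ is the full set, take $b=0$. Replace $(F,\beta)$ by $(F-b,\ \beta-R_J\beta)$.

The function $\pi_jF-\beta_j$ is unchanged for $j\notin J$, and it changes by an $S_J$-invariant function for $j\in J$. This preserves (i).

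Every later subset contains an index outside $J$, so $R_J$ annihilates the terms with $a'>a$ in (ii). By (8), $I-R_J$ maps the remaining term into $\sum_{j\notin J}\mathcal B(S_{J\cup\{j\}})$. This gives (ii) for $a+1$.

After the last step $\beta=0$, so $F$ is exact by (i). The total correction is built from finitely many sums and products of fixed matrices and operators (7). It therefore has the form stated in (9). ∎

### C. Tracking Effort

**Theorem 2.** *Consider the system of Section III under Assumption 1. There are constants $C,\rho\ge1$, depending only on $T$, for which the following statements hold.*

*(a) For every ball $\mathbb B_r\subseteq\mathcal X$,*

$$
C^{-1}\sup_t\operatorname{dist}_{\mathbb B_{r/\rho}}f(\cdot,t)-\bar\omega\ \le\ U(\mathbb B_r)\ \le\ C\sup_t\operatorname{dist}_{\mathbb B_r}f(\cdot,t)+\bar\omega .
$$

*(b) The following are equivalent:*

1. *$U(\mathcal X)<\infty$.*
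2. *The bounded difference condition (1) holds.*
3. *There are drifts $h_v(x,t)$, jointly continuous and compatible for each $t$, with $\sup_t\|f(\cdot,t)-h(\cdot,t)\|_{\mathcal X}<\infty$.*

*In that case, $h$ can be chosen so that this supremum is at most $C\epsilon(\mathcal X)$.*

*Proof.* Take $X=Y=\mathcal X$, $\pi_v=T_v$, $S_v=\ker T_v$, and $F=f_p(\cdot,t)$. Define

$$
\beta_v\triangleq T_vF-f_v\circ T_v .
$$

This vanishes for targets and equals $(\mathcal Df)_i$ for an agent $i$. Each $\pi_vF-\beta_v$ is $S_v$-invariant, so $\operatorname{osc}_r(F)\le2\epsilon(\mathbb B_r)$. Every compatible family $h$ satisfies

$$
(f_v-h_v)\circ T_v=T_v(F-h_p)-\beta_v.\tag{10}
$$

Solving (10) for $\beta_v$ gives $\sup_\Omega\|\mathcal Df\|\le C\|f-h\|_\Omega$. With Lemma 1, this proves the upper bound in (a) and the implication $3\Rightarrow2$.

Lemmas 2 and 3, together with (10), give $\operatorname{dist}_{\mathbb B_{r/\rho}}f(\cdot,t)\le C\epsilon(\mathbb B_r)$. Lemma 1 then proves the lower bound in (a). It also gives $1\Leftrightarrow2$.

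Finally, suppose (1) holds, and apply Lemma 5 at each time. The series in (9) has coefficients independent of $t$ and converges uniformly in $(x,t)$. Its sum is therefore jointly continuous, and it is bounded by $C\epsilon(\mathcal X)$. The formula in Lemma 2 produces $h$, and (10) gives the required estimate. ∎

**Remark 3.** A fixed accuracy already constrains the flows. Suppose that $f_q$ is globally $\Lambda$-Lipschitz in the state and that all target solutions exist on $[t_1,t_1+\tau]$. Let $\Phi_v$ be the uncontrolled flow maps over this interval, including disturbances. Suppose that from every $\mathbf p(t_1)$, with $\mathbf e(t_1)=0$, some input with $\|\mathbf{gu}\|\le U$ achieves $\|\mathbf e(t_1+\tau)\|\le\delta$. Grönwall's inequality gives $\|\mathcal D\Phi\|\le\delta+U\tau e^{\Lambda\tau}$. By Lemmas 2 and 5, the flow maps are then within bounded distance of a family described by Theorem 1.

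## VI. Examples

Consider first a *coordinate sheaf*, in which each restriction map into an edge $e$ retains the first $m_e$ coordinates. Let $G^c$ be the subgraph of vertices and edges whose stalks have dimension at least $c$.

**Corollary 1.** *Suppose that, in every $G^c$, each connected component of the agent subgraph is adjacent to at least two targets. Then Assumption 1 holds, and (1) implies*

$$
f_i(x,t)=A_i(t)x+c_i(t)+O(1)
$$

*for every agent, uniformly in $x\in\mathbb R^{n_i}$ and $t$. The same holds for all choices of restriction maps on these stalks outside a proper algebraic subset.*

*Proof.* The Laplacian splits into the graph Laplacians of the $G^c$, so Assumption 1 holds. Coordinate $c$ of $T_i\mathbf p$ is a weighted average of coordinate $c$ of the targets adjacent to the component of $i$. All of these weights are positive by the maximum principle. Hence $T_i$ remains surjective after the columns of any one target are deleted.

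After clearing powers of $\det\mathcal H$, these properties follow from the nonvanishing of finitely many polynomials in the restriction maps. They therefore hold outside a proper algebraic subset.

Whenever they hold, $S_{ik}=\mathbb R^{n_k}$, so $T_{ik}\phi_k$ is constant in (4). Every compatible $h_i$ is then affine, and Theorem 2(b) applies. ∎

**Example 1 (Surface agents and aerial targets).** As in the simulation of [5], let planar agents track targets in $\mathbb R^3$. Take a connected agent graph with identity restrictions, and let each of $M\ge2$ targets be sensed through the horizontal projection $\Pi$. Then $T_{ik}=w_{ik}\Pi$ with $w_{ik}>0$.

Every target is flexible, but only vertically, since $\mathcal E_k=\{Z:\Pi Z=0\}$. Comparing coefficients in $h_i\circ T_i=T_ih_p$ shows that (1) holds exactly when

$$
\Pi f_k(x,t)=A(t)\Pi x+c_k(t)+O(1),\qquad f_i(x,t)=A(t)x+\sum_kw_{ik}c_k(t)+O(1)
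$$

for one common matrix $A(t)$. The altitude dynamics are unrestricted.

Now suppose one agent has drift $-\|x\|^{\alpha-1}x$ with $\alpha>1$. By homogeneity, its distance from the affine maps on a centered disk of radius $r$ is a positive multiple of $r^\alpha$. Theorem 2(a) gives $U(\mathbb B_r)\ge cr^\alpha-\bar\omega$ on centered balls, with $c>0$ independent of the drifts of all other agents and targets.

The remaining examples specify $T$ directly. Every matrix $T$ arises from a sheaf. Start with any sheaf on a connected agent graph, and join every agent to every target with the identity restriction on the agent side. This fixes a positive definite $\mathcal H$. Taking $(\mathcal HT)_{ik}$ as the restriction on the target side gives $B=\mathcal HT$.

**Example 2 (Sharpness of the degree bound).** Fix $d\ge2$. Take one target with state $(y,z)\in\mathbb R^2\times\mathbb R^{d+1}$, and $N=d+2$ planar agents with

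$$
T_i(y,z)=\Big(y_0+\theta_iy_1,\ \sum_{j=0}^d\theta_i^jz_j\Big),
$$

where the $\theta_i$ are distinct. By the binomial theorem, the target dynamics

$$
\dot y=0,\qquad\dot z_j=\binom dj y_0^{d-j}y_1^j
$$

are compatible with the agent drifts $h_i(x_1,x_2)=(0,x_1^d)$. Since there is one target, $S_{ik}=\ker T_i$ and the target drift is free.

A nonzero vector $a$ lies in $\ker T_i$ for at most $d$ agents. If $a\xi^\top\in\mathcal E_k$, then $\xi$ therefore lies in the row spaces of two different $T_i$. These row spaces intersect trivially, so $\xi=0$. The target is thus of polynomial type, and $d=n_k-3=N-2$.

**Example 3 (Continuity cannot be improved to differentiability).** Take one target with state $(y,z)\in\mathbb R\times\mathbb R^2$. Let three agents have desired states $(y,z_1)$, $(y,z_2)$, and $(y,z_1+z_2)$. Give all four the smooth drift

$$
(y,z)\mapsto\Big(0,\ z\sqrt{y^2+(1+\|z\|^2)^{-1}}\Big),
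$$

with $z$ scalar for the agents. This is within distance one of the compatible family $(0,|y|z)$, so (1) holds.

In any compatible family, the last two components of the target drift depend only on $(y,z_1)$ and $(y,z_2)$, respectively. Their sum depends only on $(y,z_1+z_2)$. By Cauchy's equation, they have the form $\alpha(y)z+c(y)$ with $\alpha$ scalar. Bounded distance from the given drift forces $\alpha(y)=|y|$. Hence the family $h$ in Theorem 2(b) cannot be chosen differentiable.

## VII. Conclusion

On any sheaf with unique harmonic extension, the bounded difference assumption describes exactly the bounded perturbations of compatible drifts. For fully actuated agents, the distance to those drifts also governs the tracking effort on bounded regions. The nonlinear freedom of each target is determined by the displacements that the other targets can hide. Redundant sensing forces nearly affine agent drifts, whereas heterogeneous sensing can support polynomial drifts of any degree. The constants in Theorem 2 are not explicit, and their dependence on the graph and restriction maps remains to be determined.
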